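\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\ts}{\mathsf{s}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Core}{Core}
\DeclareMathOperator{\pr}{pr}

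\title[Average-case optimality of $k$-extendibility]{Average-case optimality of $k$-extendibility, up to constant factors, among polynomial-size semidefinite separability criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On $\C^d\otimes\C^d$, the $k$-extendibility test is a semidefinite program of size about $d^{k+1}$. Lancien showed that, on random inputs, it overtakes the classical separability criteria at a level $k$ which does not depend on $d$. We prove that it overtakes in this way every semidefinite relaxation of separability of polynomial size. Fix $a\geq1$ and let $d$ be large. Then any such relaxation of size at most $d^a$ has mean width and volume radius at least $c/(d\sqrt a)$, and it accepts with overwhelming probability a random state induced by an environment of dimension $s\geq Cad^2$. The constants $c,C$ are universal, no logarithmic factor appears, and the relaxation need not have any symmetry. Up to the values of the constants, both bounds are attained by $k$-extendibility with $k$ of order $a$.
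\end{abstract}

\maketitle

\section{Introduction}

Separability of bipartite quantum states is NP-hard to decide \cite{Gurvits}. In practice, entanglement is therefore detected through necessary conditions for separability which can be checked by a semidefinite program. The standard examples are the positive partial transpose (PPT) criterion, the realignment criterion, and the symmetric extension tests of Doherty, Parrilo and Spedalieri \cite{DPS}. Recall that a state on $\mathrm A\otimes\mathrm B$ is \emph{$k$-extendible} if it is a marginal of a state on $\mathrm A\otimes\mathrm B^{\otimes k}$ which is invariant under permutations of the copies of $\mathrm B$. We write $\mathcal S\subset\cE_k\subset\mathcal D$ for the sets of separable states, $k$-extendible states and all states on $\C^d\otimes\C^d$. This paper is about all criteria of this kind at once.

\begin{definition}
A convex set has a semidefinite representation of size $N$ if it is an affine image of the intersection of an affine subspace with the cone of real positive semidefinite $N\times N$ matrices. A semidefinite relaxation of separability of size $N$ is a set $\cK$ which has such a representation and satisfies $\mathcal S\subset\cK\subset\mathcal D$.
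\end{definition}

Auxiliary variables are allowed, no invariance under local unitaries is required, and the program may be arbitrarily hard to write down. A complex Hermitian constraint costs a factor $2$ in size, so that $\cE_k$ has size $2d^{k+1}$.

There are two usual ways of measuring the typical performance of a criterion $\cK$. One is to estimate its mean width $w(\cK)$ or its volume radius $\vrad(\cK)$. The other is to test it on a random-induced state $\rho\sim\mu_{d^2,s}$, that is, on the marginal of a uniformly distributed pure state on $\C^d\otimes\C^d\otimes\C^s$. Lancien carried out both for $k$-extendibility.

\begin{theorem}[\cite{Lancien}, Theorems 2.5 and 6.4] \label{th:lancien}
Fix $k\geq2$ and let $d\to\infty$. Then $w(\cE_k)\sim 2/(d\sqrt k)$. Moreover, for fixed $\gamma$ with $(k-1)^2/8k<\gamma<(k-1)^2/4k$, a state $\rho\sim\mu_{d^2,\gamma d^2}$ lies outside $\cE_k$ with probability tending to $1$.
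\end{theorem}

These figures are far from those of $\mathcal S$. The latter has mean width of order $d^{-3/2}$ \cite{AS}, and random-induced states remain entangled for $s$ up to a constant times $d^3$ \cite{ASY}. Nevertheless, comparing with \cite{Aubrun,AN}, Lancien found that $k$-extendibility overtakes the PPT and realignment criteria at a level independent of $d$. More recently, Lancien and McShane \cite{LM} stressed that the most studied criteria all have their threshold at $s$ of order $d^2$. Is this a shortcoming of the criteria that we happen to know? Could a better designed program of polynomial size beat every fixed level of the hierarchy? Our main result is that it cannot.

\begin{theorem} \label{th:main}
There are universal constants $c,C>0$ with the following property. For every $a\geq1$ there is $d_0(a)$ such that, if $d\geq d_0(a)$ and $\cK$ is a semidefinite relaxation of separability on $\C^d\otimes\C^d$ of size at most $d^a$, then
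\begin{enumerate}
\item[(i)] $w(\cK)\geq\vrad(\cK)\geq c/(d\sqrt a)$;
\item[(ii)] for every $s\geq Cad^2$, a state $\rho\sim\mu_{d^2,s}$ belongs to $\cK$ with probability at least $1-e^{-cs}$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{th:lancien}, this immediately gives the following.

\begin{corollary} \label{cor:main}
There is a universal constant $C$ such that the following holds for fixed $a\geq1$ and $k\geq Ca$, as $d\to\infty$. Every semidefinite relaxation of separability $\cK$ of size at most $d^a$ eventually has larger mean width and larger volume than $\cE_k$. For $s=\lceil k/6\rceil d^2$, with probability tending to $1$, the entanglement of $\rho\sim\mu_{d^2,s}$ is detected by $\cE_k$ and missed by $\cK$.
\end{corollary}

The absence of logarithms in Theorem \ref{th:main} is essential here. With a loss of any power of $\log d$, the level needed to beat $\cK$ would grow with $d$, and the competing program would no longer have polynomial size.

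Let us place this among earlier results. Fawzi \cite{Fawzi} proved that $\mathcal S$ has no exact semidefinite representation for $d\geq3$. Lower bounds on the size of general relaxations which approximate $\mathcal S$ in the worst case were given by Harrow, Natarajan and Wu \cite{HNW} and by Gharibian, Hecht and Rudolph \cite{GHR}, and criteria based on positive maps were treated in \cite{AS2}. The papers \cite{HNW,GHR} build on the work of Lee, Raghavendra and Steurer \cite{LRS}, whose bounds were recently strengthened in \cite{KL,BI}. These results rely on specially constructed inputs. For random inputs, size lower bounds for linear programs appear in \cite{BCR,Ghosh}, and lower bounds for the sum-of-squares hierarchy on Gaussian tensors, with a loss of a small power of the dimension, appear in \cite{HKPRSS,PR}. For the particular set $\cE_k$, it is shown in \cite[Section 9.2]{Lancien} that random-induced states are accepted once $s\geq Ckd^2\log^2d$.

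As in \cite{LRS}, we construct a linear functional which is almost nonnegative on the certificates of any small program. It is modelled on pseudo-calibration \cite{BHKKMP}, which in our situation is a sum over all graphs of degree four. The number of such graphs grows superexponentially, and one must go up to logarithmically many vertices, which is a source of logarithmic losses. We keep only a hereditary class of graphs of exponential growth. This destroys positivity, and a direct estimate of the resulting error is too large by a power of $d$ which grows with $a$. The main step of the proof removes this power. We show that a largest error term, glued to its mirror image and cut in another way, would produce two other largest terms, and that this folding process cannot go on forever.

Section \ref{sec:squares} turns certificates into squares of polynomials, using an idea of Kothari and Lin \cite{KL}. The functional is introduced in Section \ref{sec:diagrams} and its positivity is established in Section \ref{sec:folding}. The two parts of Theorem \ref{th:main} are deduced in Sections \ref{sec:width} and \ref{sec:random}, and Section \ref{sec:discussion} discusses consequences and open questions. Three combinatorial lemmas are proved in the appendices.

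\subsection*{Notation}
The letters $c,C$ denote positive universal constants which may change from line to line. We write $[v]=\{1,\dots,v\}$, and $\mathcal H(m)$ for the Hermitian $m\times m$ matrices. Euclidean norms, including the Hilbert--Schmidt norm, are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|_\infty$. The mean width $w(\cK)$ is the average of $\sup_{\sigma\in\cK}\tr(M\sigma)$ over the unit sphere of the traceless matrices in $\mathcal H(d^2)$. This agrees with the convention of \cite{Lancien} up to a factor $1+o(1)$. The volume radius is the radius of the ball of dimension $d^4-1$ with the same volume as $\cK$.

\subsection*{Preliminary technical lemma}
We will need a standard form of the monogamy of maximal entanglement.

\begin{lemma} \label{lem:monogamy}
Let $\omega=\sum_{t=1}^ne_t\otimes e_t$, and let $\Omega_{ij}$ be the operator $\omega\omega^T$ acting on the factors $i$ and $j$ of $(\R^n)^{\otimes m}$. For each $i$, we have $\sum_{j\neq i}\Omega_{ij}\leq(n+m)\Id$.
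\end{lemma}

\begin{proof}
Write $\Omega_{ij}=U_jU_j^T$, where $U_j$ inserts $\omega$ at the positions $i,j$. The sum has the same norm as the block matrix $(U_j^TU_{j'})$. Its diagonal blocks equal $n\,\Id$, and its other blocks are permutations of tensor factors.
\end{proof}

\section{Semidefinite relaxations and squares of polynomials} \label{sec:squares}

\subsection{Preliminaries on Gaussian space}
Let $G\in(\R^n)^{\otimes4}$ and $x\in\R^n$ be independent standard Gaussian vectors. For a function $\phi(G,x)$ with values in a Euclidean space, $\|\phi\|$ is its $L^2$ norm. We use the following standard facts \cite{Janson}.

If $\phi$ has degree at most $p$ in $x$, then $\|\nabla_x^l\phi\|\leq p^{l/2}\|\phi\|$. The derivatives $\partial_i=\partial/\partial x_i$ and their adjoints satisfy $[\partial_i,\partial_j^*]=\delta_{ij}$. The Ornstein--Uhlenbeck operator $T_t$ is a Markov operator which multiplies the $v$th Wiener chaos by $e^{-vt}$. It is a contraction from $L^2$ to $L^q$ if $2\leq q\leq1+e^{2t}$. In particular, $\|\phi\|_{L^q}\leq(q-1)^{v/2}\|\phi\|$ for polynomials of degree at most $v$.

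Until the end of Section \ref{sec:folding}, $a\geq1$ is fixed, $n$ tends to infinity, and
\[ B=\lceil4a\rceil,\qquad v_0=\lceil\ln^2n\rceil,\qquad h=\lceil\ln^3n\rceil,\qquad p=2h^2. \]
We write $X\lessapprox Y$ for $X\leq n^{o(1)}Y$.

\subsection{Slack functions}
The size of a relaxation enters the proof only through the following known statement.

\begin{lemma} \label{lem:factor}
Let $\cK$ have a semidefinite representation of size $N$. Consider finitely many affine functions $f_i$ which are nonnegative on $\cK$, points $\sigma_j\in\cK$ and numbers $t_j\geq0$. Then $M_{ij}=t_jf_i(\sigma_j)$ equals $\tr(P_iQ_j)$ for some real positive semidefinite matrices $P_i,Q_j$ of order at most $N+1$ and operator norm at most $((N+1)\max_{i,j}M_{ij})^{1/2}$.
\end{lemma}

The factorization follows from semidefinite duality on the smallest face of the cone containing the feasible set \cite{GPT}. The norm bound is the rescaling theorem of \cite{BDP}, in the form of \cite[Corollary 6.8]{FGPRT}.

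\begin{definition}
A slack function is a real function $F(G,x)$ in $L^2$ such that $F$ is a polynomial of degree at most $4$ in $x$, $\E F=1$, and
\[ \big\|F-\tr(P(G)Q(x))\big\|\leq e^{-\sqrt n} \]
for some measurable $P,Q$ whose values are real positive semidefinite matrices of order at most $n^a$ and operator norm at most $n^{10a}$.
\end{definition}

The next lemma adapts to Gaussian space the iterated variance decomposition of \cite[Section 1.2]{KL}.

\begin{lemma} \label{lem:smoothing}
Let $F$ be a slack function and let $n$ be large. There is a polynomial $\psi(G,x)$ with values in a Euclidean space, of degree at most $p$ in $G$ and in $x$, such that:
\begin{enumerate}
\item[(a)] $\|\psi\|\leq2$, and each coordinate of $\psi$ is a sum of at most $n^a$ products $f(G)u(x)$;
\item[(b)] the projection of $|\psi|^2-T_1F$ onto the polynomials of total degree at most $v_0+2B$ has norm at most $n^{-B}$.
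\end{enumerate}
\end{lemma}

\begin{proof}
Let $N\leq n^a$ be the order of $P$. Put $P_0=n^{-10a}P$ and
\[ R_j=T_{1/h}\big(P_j^{1/2}\big),\qquad P_{j+1}=T_{1/h}P_j-R_j^2. \]
Thus $P_{j+1}$ is the variance of $P_j^{1/2}$, or equivalently of $P_j^{1/2}-2^{-j-1}\Id$, under the Markov kernel $T_{1/h}$. By induction $0\leq P_j\leq4^{-j}\Id$. Telescoping gives
\[ T_1P_0=\sum_{j<h}T_{1-(j+1)/h}(R_j^2)+P_h. \]
Let $\widetilde R_j$ be the part of $R_j$ of degree at most $p$, and let $q=1+1/(2h)$. Since $T_{1/2h}$ is a contraction from $L^2$ to $L^{2q}$, we have $\|R_j-\widetilde R_j\|_{L^{2q}}\leq e^{-p/2h}\sqrt N=e^{-h}\sqrt N$. As $\|R_j\|_\infty\leq1$, the function $T_1P_0$ is within $4hNe^{-h}$ in $L^q$ of $\sum_{j<h}T_{1-(j+1)/h}(\widetilde R_j^2)$.

Now $T_t(\widetilde R_j^2)$ is the average of $\widetilde R_j(e^{-t}G+\sqrt{1-e^{-2t}}G')^2$ over an independent copy $G'$ of $G$. Expanding in Hermite polynomials of $G'$, we can write the last sum as $A(G)A(G)^T$, where $A$ is a matrix polynomial of degree at most $p$ with $N$ rows. Construct $A'(x)$ from $Q$ in the same way, and set $\psi=n^{10a}A(G)^TA'(x)$. Each entry of $\psi$ is a sum of $N$ products. By independence of $G$ and $x$, for large $n$,
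\[ \big\||\psi|^2-T_1F\big\|_{L^q}\leq e^{-h/2}. \]
This implies $\|\psi\|\leq2$. The exponent conjugate to $q$ is $2h+1$, so by duality the projection in (b) has norm at most $(2h)^{(v_0+2B)/2}e^{-h/2}\leq n^{-B}$.
\end{proof}

\section{A linear functional built from diagrams} \label{sec:diagrams}

\subsection{Strategy}
A \emph{diagram} $\Gamma$ has a finite, possibly empty, set of vertices, each carrying four \emph{ports} numbered from $1$ to $4$. Its edges are disjoint pairs of ports lying on distinct vertices. The remaining ports are its \emph{legs}. A set $S$ of vertices induces a diagram, whose number of legs is an even integer $b(S)$. We write $e(S,S')$ for the number of edges between two disjoint sets, so that $b(S\cup S')=b(S)+b(S')-2e(S,S')$.

\begin{definition}
A diagram is admissible if every vertex set $S$ with at least two elements and $b(S)\leq2B$ can be partitioned into nonempty sets $S_1,S_2$ with $b(S_1),b(S_2)\leq b(S)$.
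\end{definition}

This is a monotone variant of bounded carving width \cite{ST}. Induced subdiagrams of an admissible diagram are admissible. By induction, every nonempty vertex set in an admissible diagram has $b(S)\geq4$. The following estimate is proved in Appendix \ref{app:count}.

\begin{lemma} \label{lem:count}
For $4\leq b\leq2B$, at most $v!\,C^b(Cb)^v$ admissible diagrams on the vertex set $[v]$ have at most $b$ legs.
\end{lemma}

Fix $\e=\e_0/\sqrt B$, where $\e_0$ is a small universal constant. We take it small enough for each of the finitely many geometric series $\sum_v(C\e_0)^v$ occurring below to have ratio at most $1/2$. A diagram with $v$ vertices receives the weight $\wt(\Gamma)=\e^v/v!$. Sums over diagrams always run over the vertex sets $[v]$, $v\geq0$.

A \emph{shape} $\alpha$ is a diagram whose legs are divided into \emph{inputs} and \emph{outputs}. If $\phi$ is a tensor-valued function with one index in $[n]$ for each input, we define a function with one index for each output by
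\[ D_\alpha\phi=n^{-v}\sum\ \prod_{u=1}^v\frac{\partial}{\partial G_{i(u,1)\,i(u,2)\,i(u,3)\,i(u,4)}}\ \phi_{(i(u,j))_{(u,j)\text{ input}}}. \]
The sum runs over the maps $i$ from ports to $[n]$ which are constant on edges and take prescribed values on the outputs. Any further indices of $\phi$ are left untouched. If $\alpha$ has $l$ inputs, we set $\psi_\alpha=D_\alpha\nabla_x^l\psi$, and similarly for any other function in place of $\psi$. A diagram is regarded as a shape without outputs. Our functional is
\[ \cL(f)=\sum_\Gamma\wt(\Gamma)\,\E f_\Gamma, \]
where $\Gamma$ runs over the admissible diagrams with at most $v_0$ vertices and at most $2B$ legs.

\begin{theorem} \label{th:positive}
Fix $a\geq1$. For every sequence of slack functions $F$ with $n\to\infty$, we have $\cL(T_1F)\geq-o(1)$.
\end{theorem}

The proof occupies this section and the next. We fix such a sequence, together with the polynomials $\psi$ of Lemma \ref{lem:smoothing}, and we expand $\cL(|\psi|^2)$ by the Leibniz rule.

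Let $\phi,\phi'$ have $m$ and $m'$ indices, and let $\pi$ be a partial matching between the two sets of indices. Put
\[ [\phi,\phi']_\pi=\E\sum_{I,J,M}\langle\partial_J\phi_{I,M},\partial_I\phi'_{J,M}\rangle, \]
where $M$ stands for the matched indices and $I,J$ for the unmatched ones. In degree at most $p$, the Cauchy--Schwarz inequality and the commutation relations give
\begin{equation} \label{eq:bracket}
\big|[\phi,\phi']_\pi\big|\leq p^{(m+m')/2}\|\phi\|\|\phi'\|,\qquad \sum_\pi[\phi,\phi']_\pi=\E\Big\langle\sum_{I\in[n]^m}\partial_I^*\phi_I,\sum_{J\in[n]^{m'}}\partial_J^*\phi'_J\Big\rangle.
\end{equation}

A \emph{splitting} of a diagram $\Gamma$ labels each vertex and each leg as left or right. It determines a shape $\alpha$ on the left vertices, whose inputs are the left legs of $\Gamma$ lying on them, and similarly a shape $\beta$ on the right vertices. The edges between the two sides form a partial matching $\pi$ between the outputs of $\alpha$ and those of $\beta$. We write $\Gamma=\alpha\cup_\pi\beta$. The Leibniz rule reads
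\begin{equation} \label{eq:leibniz}
\E(|\psi|^2)_\Gamma=\sum_{\text{splittings of }\Gamma}[\psi_\alpha,\psi_\beta]_\pi.
\end{equation}
Summing over diagrams and their splittings with weight $\wt(\Gamma)$ is the same as summing over triples $(\alpha,\beta,\pi)$ with weight $\wt(\alpha)\wt(\beta)$.

For a vertex set $S$ of a shape, let $\out(S)$ be the number of outputs lying on $S$. The shape is \emph{narrow} if $2\out(S)\leq b(S)$ for all $S$. It is \emph{strictly narrow} if this inequality is strict for all nonempty $S$.

\begin{lemma} \label{lem:glue}
If $\alpha$ and $\beta$ are narrow and admissible, then $\alpha\cup_\pi\beta$ is admissible for every $\pi$.
\end{lemma}

\begin{proof}
It suffices to consider a set $S$ whose traces $S_1,S_2$ on $\alpha,\beta$ are both nonempty. For $i=1,2$ we have $2e(S_1,S_2)\leq2\out(S_i)\leq b(S_i)$. Hence $b(S)\geq\max(b(S_1),b(S_2))$.
\end{proof}

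In view of \eqref{eq:bracket}, the splittings with two narrow sides will add up to a square. We must show that all the others are negligible.

\subsection{An operator-norm estimate}

\begin{proposition} \label{prop:bessel}
Let $n\geq8p$ and let $\phi$ have degree at most $p$ in $G$. Then
\[ \frac1{v!}\sum_\alpha\|D_\alpha\phi\|^2\leq C^vp^\kappa n^{(l-m)/2}\|\phi\|^2, \]
where $\alpha$ runs over the shapes on $[v]$ with $l$ numbered inputs, $m$ outputs, and at most $\kappa$ connected components without an input.
\end{proposition}

\begin{proof}
Distinct chaoses in $G$ have orthogonal images, so we may assume that $\phi$ lies in the $q$th one, with $v\leq q\leq p$. Identify this chaos with the space of symmetric states of $q$ particles, each made of four copies of $\R^n$. Together with the $l$ input indices, this gives $4q+l\leq8p$ copies of $\R^n$, which we call sites. Then
\[ \|D_\alpha\phi\|^2=n^{-2v}\frac{q!}{(q-v)!}\langle\phi,\Omega_\alpha\phi\rangle. \]
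Here the vertices of $\alpha$ are placed on $v$ of the particles, and $\Omega_\alpha$ is the product of the operators $\Omega_{ij}$ over the pairs of sites joined by an edge or an input. There are $E=(4v+l-m)/2\leq4v$ such pairs, and they are disjoint. By symmetry, the sum to be estimated equals $n^{-2v}\langle\phi,\sum_{\alpha'}\Omega_{\alpha'}\phi\rangle$, where $\alpha'$ runs over shapes of the same kind whose vertex set is any set of $v$ particles.

We reveal $\alpha'$ step by step. Call a site pending if it has not yet been processed, and is either an input index or a port of a particle already discovered. If some site is pending, take the first one, and either declare it an output or name its partner. Otherwise, name the first undiscovered particle of $\alpha'$. This last kind of step occurs at most $\kappa$ times. There are at most $5v$ steps, hence at most $C^v$ possible sequences of kinds of steps.

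Fix one such sequence, and sum over the choices from the last step backwards. Naming a particle costs a factor at most $p$ in operator norm. Naming the partner of a site $i$ produces a sum $\sum_j\Omega_{ij}Y_j$, where $Y_j\geq0$ acts on sites other than $i,j$. By Lemma \ref{lem:monogamy}, this sum has norm at most $2n\max_j\|Y_j\|_\infty$. Altogether $\sum_{\alpha'}\Omega_{\alpha'}\leq C^vp^\kappa(2n)^E\,\Id$, which gives the claim.
\end{proof}

By Lemma \ref{lem:count} and the Cauchy--Schwarz inequality, it follows that
\begin{equation} \label{eq:sum}
\sum_\alpha\wt(\alpha)\|D_\alpha\phi\|\lessapprox n^{(l-m)/4}\|\phi\|
\end{equation}
when $\alpha$ runs over the admissible shapes with $l$ inputs and $m$ outputs, $l+m\leq2B$. Applying this to the $x$-derivatives of the projection in Lemma \ref{lem:smoothing}(b), we get
\begin{equation} \label{eq:replace}
\sum_\Gamma\wt(\Gamma)\,\big|\E(|\psi|^2)_\Gamma-\E(T_1F)_\Gamma\big|\lessapprox n^{B/2}n^{-B}\leq n^{-2},
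\end{equation}
with $\Gamma$ as in the definition of $\cL$.

Next we use the bound on the number of products in Lemma \ref{lem:smoothing}(a). Call a splitting \emph{small} if both $\alpha$ and $\beta$ have at most $B$ legs.

\begin{lemma} \label{lem:rank}
The sum of $\wt(\alpha)\|\psi_\alpha\|$ over the admissible shapes with at most $B$ legs is $\lessapprox n^{a/2}$. Moreover,
\[ \sum\wt(\Gamma)\,\big|[\psi_\alpha,\psi_\beta]_\pi\big|\lessapprox n^{-1/4}, \]
where the sum runs over the splittings of admissible diagrams $\Gamma$ with at most $2B$ legs such that either the splitting is not small or $\Gamma$ has more than $v_0$ vertices.
\end{lemma}

\begin{proof}
Let $\alpha$ have $b$ legs, and let $\widehat\alpha$ be the same diagram with all legs declared outputs. For a product $f(G)u(x)$ of degree at most $p$ in each variable, $\|(fu)_\alpha\|\leq\|D_{\widehat\alpha}f\|\,p^{b/2}\|u\|$. Each $\widehat\alpha$ comes from $2^b$ shapes, and has at most $b$ components if it is admissible. Apply Proposition \ref{prop:bessel} with $l=0$ to each of the at most $n^a$ terms in the Schmidt decomposition of each coordinate of $\psi$. The Cauchy--Schwarz inequality then gives
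\begin{equation} \label{eq:rank}
\frac1{v!}\sum_\alpha\|\psi_\alpha\|^2\leq4C^vn^a\big(2p^2/\sqrt n\big)^b,
\end{equation}
where $\alpha$ runs over the admissible shapes on $[v]$ with $b$ legs. With Lemma \ref{lem:count}, this proves the first claim.

For the second, fix the numbers $v_1,v_2\leq p$ of vertices and $b_1,b_2$ of legs of $\alpha,\beta$, and put $v=v_1+v_2$. By Lemma \ref{lem:count}, the number of relevant triples $(\alpha,\beta,\pi)$ is at most $v_1!v_2!\,C^B(CB)^v$. Each pair $(\alpha,\beta)$ occurs in at most $(5p)^{b_1}$ of them. By \eqref{eq:bracket}, \eqref{eq:rank} and the Cauchy--Schwarz inequality, these triples contribute at most
\[ C^B(C\e_0)^v\,n^a\,\big(10p^4/\sqrt n\big)^{(b_1+b_2)/2}. \]
The sum over $b_1+b_2\geq B+1$ is $\lessapprox n^{a-(B+1)/4}\leq n^{-1/4}$. The sum over $v>v_0$ is $\lessapprox n^a2^{-v_0}$.
\end{proof}

\section{Positivity of the functional} \label{sec:folding}

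We will see that a shape which is not narrow gains a factor $n^{-1/2}$. This is useless against the bound $n^{a/2}$ of Lemma \ref{lem:rank}, and the purpose of this section is to replace that bound by $n^{o(1)}$. To preserve cancellations, we work with sums over families of shapes. These families are defined by a finite-state device in the spirit of \cite{Courcelle}.

\subsection{Types and templates}
Let $\Gamma$ be a diagram with numbered legs. The \emph{profile} $\pr(S)$ of a vertex set $S$ records which legs of $\Gamma$ lie on $S$, together with the numbers $\min(e(S,S^c),2B+1)$ and $\min(\#S,2)$. The \emph{type} of $\Gamma$ is the set of sets
\[ \Big\{\ \big\{(\pr(Z),\pr(S\setminus Z)):Z\subset S\big\}\ :\ S\text{ a vertex set of }\Gamma\ \Big\}. \]
Types have three properties.
\begin{enumerate}
\item[(T1)] For each number of legs, there are finitely many types.
\item[(T2)] If several diagrams are glued along some of their legs, the type of the result depends only on their types and on how the legs are joined and renumbered. Indeed, the profile of a set is determined by the profiles of its traces.
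\item[(T3)] The type determines admissibility. It also determines, for each $b\leq2B$, which sets of legs of $\Gamma$ are carried by nonempty sets $S$ with $b(S)=b$. For a shape with at most $B$ legs and given outputs, it therefore determines narrowness and strict narrowness.
\end{enumerate}

A \emph{partitioned shape} is a shape with numbered outputs whose vertex set is partitioned into nonempty \emph{pieces}. Two partitioned shapes are \emph{similar} if one can match their pieces, and number the legs of each piece, so that matched pieces have the same type and the resulting bijection respects the edges between pieces, the inputs and the numbered outputs. A \emph{template} is a similarity class. There are countably many templates, and they do not depend on $n$. A template is \emph{small} if its members are admissible and have at most $B$ legs. By (T2) and (T3), it makes sense to call a small template narrow or strictly narrow. For a small template $\ta$, set
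\[ \psi_\ta=\sum_{\alpha\in\ta}\wt(\alpha)\psi_\alpha. \]

A shape may occur in such a sum with several partitions, but this is harmless. In an admissible diagram, a vertex set $S$ is determined by the set of its $b(S)$ legs, because each component of $S$ has a leg. So if $v\leq2p$, there are $n^{o(1)}$ partitions into a bounded number of pieces with a bounded number of legs each. Diagrams with more vertices contribute zero to all our sums. In particular, Lemma \ref{lem:rank} gives $\|\psi_\ta\|\lessapprox n^{a/2}$.

\begin{proposition} \label{prop:key}
For every small template $\ta$, we have $\|\psi_\ta\|\lessapprox1$. If $\ta$ is not narrow, then $\|\psi_\ta\|\lessapprox n^{-1/2}$.
\end{proposition}

\subsection{Reduction to strictly narrow templates}
Let $\alpha$ be an admissible shape with at most $B$ legs. The function $\delta(S)=2\out(S)-b(S)$ is supermodular, so it has a largest maximizer $U$. We have $\delta(U)=0$ if $\alpha$ is narrow, and $\delta(U)\geq2$ otherwise. The \emph{core} $\alpha^\circ$ is obtained by deleting $U$ and declaring the newly freed ports to be outputs.

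The function $\delta$ of the core is $S\mapsto\delta(S\cup U)-\delta(U)$, so the core is strictly narrow. Since $b(U)\leq2\out(U)$, we have $b(U)\leq2B$ and $e(U,U^c)\leq\out(U)$. Thus the core has at most $B$ legs. Conversely, by supermodularity, $U$ is characterized by two conditions: deleting it leaves a strictly narrow shape, and $\delta(S)\leq\delta(U)$ for all $S\subset U$.

The core of a partitioned shape inherits a partition. Let $\Core(\ta)$ be the set of templates of cores of members of $\ta$, with all possible numberings of their outputs. This set is finite by (T1).

\begin{lemma} \label{lem:core}
For every small template $\ta$, we have $\|\psi_\ta\|\lessapprox\max_{\ts\in\Core(\ta)}\|\psi_\ts\|$. If $\ta$ is not narrow, this holds with an additional factor $n^{-1/2}$ on the right.
\end{lemma}

\begin{proof}
A member of $\ta$ is recovered from four data:
\begin{itemize}
\item its partitioned core $\sigma$;
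\item the partitioned diagram $U$;
\item a wiring, which says which outputs of $\sigma$ are joined to which legs of $U$, which other legs of $U$ are inputs, and how the remaining legs are numbered as outputs;
\item a merging, that is, a partial matching between the pieces of $\sigma$ and those of $U$.
\end{itemize}
We sum over all numberings of the outputs of $\sigma$ and divide by their number. The weight factorizes as $\wt(\sigma)\wt(U)$.

Fix $U$ and the wiring. By (T2) and the characterization above, the number of mergings which give a member of $\ta$ with core $\sigma$ depends only on the template $\ts$ of $\sigma$. We may therefore sum over $\sigma\in\ts$ first. This expresses $\psi_\ta$ as a combination, with bounded coefficients, of terms $\wt(U)D_U\nabla_x^l\psi_\ts$ with permuted indices. Here $U$ is viewed as a shape with $b(U)-\out(U)$ inputs and $\out(U)$ outputs, and each such shape occurs $n^{o(1)}$ times. Now \eqref{eq:sum} applies and gives the factor $n^{-\delta(U)/4}$.
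\end{proof}

\subsection{Folding}
The \emph{double} of a partitioned shape is the partitioned diagram obtained by taking two copies of it and joining the outputs which have equal numbers. The doubles of the members of a template $\ts$ all lie in one template, denoted by $\ts\bar\ts$. We write $[\cdot,\cdot]_r$ for the bracket which matches the first $r$ indices in order. The next lemma is where we use that $F$ has degree four in $x$.

\begin{lemma} \label{lem:relation}
Let $\ts$ be a nonempty, strictly narrow, small template. There are finitely many coefficients $\nu(\ta,\tb,r)>0$, indexed by small templates $\ta,\tb$ and integers $r$, and independent of $n$, such that
\[ \Big|\sum\nu(\ta,\tb,r)\,[\psi_\ta,\psi_\tb]_r\Big|\lessapprox n^{-1/4}. \]
One term of this sum is a positive multiple of $\|\psi_\ts\|^2$. For each triple occurring in the sum, any $\alpha\in\ta$ and $\beta\in\tb$, joined along their first $r$ outputs, are the two sides of a splitting of a member of $\ts\bar\ts$, with the inherited partitions.
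\end{lemma}

\begin{proof}
A member of $\ts$ has at least four legs, and more than half of them are inputs. Hence the members of $\ts\bar\ts$ have between $6$ and $2B$ legs. They are admissible by Lemma \ref{lem:glue}, (T2) and (T3). For these diagrams $(T_1F)_\Gamma=0$. By \eqref{eq:leibniz}, \eqref{eq:replace} and Lemma \ref{lem:rank},
\[ \Big|\sum_{\Gamma\in\ts\bar\ts}\wt(\Gamma)\sum_{\text{small splittings}}[\psi_\alpha,\psi_\beta]_\pi\Big|\lessapprox n^{-1/4}. \]
Number the $m$ outputs of $\alpha$ and the $m'$ outputs of $\beta$ so that $\pi$ matches the first $r$ in order. This can be done in $r!(m-r)!(m'-r)!$ ways. The partitioned diagram $\Gamma$ is recovered from $\alpha,\beta,r$ and a merging of pieces. By (T2), the number of mergings which give a member of $\ts\bar\ts$ depends only on $r$ and on the templates $\ta,\tb$ of $\alpha,\beta$. Let $\nu(\ta,\tb,r)$ be this number divided by $r!(m-r)!(m'-r)!$, and keep the triples for which it is nonzero. They are finitely many by (T1). The splitting of a double into its two halves gives the term $\|\psi_\ts\|^2$.
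\end{proof}

If $\|\psi_\ts\|$ is large, its square must thus be cancelled by another splitting, and the cores of both sides of that splitting are again large. To rule this out, we introduce quantities which decrease on average under this operation. Repeated reflections of graphs are used in a related way in \cite{CL}.

In a partitioned diagram, a \emph{bond} is an ordered pair $(S,S')$ of distinct pieces with $e(S,S')>0$. It is \emph{loose} if some nonempty $Z\subset S$ satisfies $b(Z)\leq\min(2e(Z,S'),2B)$. Set
\[ \Phi_0(\Gamma)=\sum_{S\text{ piece}}2^{b(S)},\qquad\Phi_1(\Gamma)=\#\{\text{legs}\},\qquad\Phi_2(\Gamma)=\#\{\text{bonds}\}+\#\{\text{loose bonds}\}, \]
and $\Phi=(\Phi_0,\Phi_1,\Phi_2)$. By (T3), $\Phi$ depends only on the template. The following two lemmas are proved in Appendices \ref{app:fold} and \ref{app:separate}.

\begin{lemma} \label{lem:fold}
Let $(\alpha,\beta,\pi)$ be a small splitting of an admissible partitioned diagram $\Gamma$, with $\alpha$ and $\beta$ narrow. Let $\Gamma_1,\Gamma_2$ be the doubles of $\alpha^\circ,\beta^\circ$. Then $\Phi(\Gamma_1)+\Phi(\Gamma_2)\leq2\Phi(\Gamma)$ in the lexicographic order. In case of equality, $\alpha=\alpha^\circ$, $\beta=\beta^\circ$, $\pi$ matches all outputs, and no piece meets both sides.
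\end{lemma}

\begin{lemma} \label{lem:separate}
Let $\mathfrak M$ be a finite set of templates. For some $q$, one can assign to every template $\ta$ with $m$ outputs a tensor $\Theta(\ta)\in(\R^q)^{\otimes m}$ with the following properties.
\begin{enumerate}
\item[(a)] If members of $\ta$ and $\tb$ are joined along all their outputs in order, without merging pieces, the resulting template is assigned the number $\langle\Theta(\ta),\Theta(\tb)\rangle$.
\item[(b)] Distinct elements of $\mathfrak M$ with the same numbers of inputs and of outputs are assigned distinct tensors.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:key}]
By Lemma \ref{lem:core}, it suffices to prove $\|\psi_\ts\|\lessapprox1$ for strictly narrow small templates $\ts$. Suppose that this fails. After passing to a subsequence, the limits
\[ \xi(\ts)=\lim\frac{\ln\|\psi_\ts\|}{\ln n}\in[-\infty,a/2] \]
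exist for all such $\ts$, and their supremum $\xi^*$ is positive. Choose $\eta>0$ so small that
\[ \sup_\ts\big(\xi(\ts)-\eta\,\Phi_0(\ts\bar\ts)\big)>\max(0,\xi^*-1/8). \]
By (T1), only finitely many $\ts$ have $\Phi_0(\ts\bar\ts)$ below a given bound. So the supremum is attained on a finite set $\mathfrak M$, which is invariant under renumbering outputs. Each $\ts\in\mathfrak M$ satisfies $\xi(\ts)>\max(0,\xi^*-1/8)$, and is nonempty because $\|\psi\|\leq2$. Take $\Theta$ from Lemma \ref{lem:separate}, and choose $\ts\in\mathfrak M$ which minimizes
\[ \big(\Phi_1(\ts\bar\ts),\ \Phi_2(\ts\bar\ts),\ -|\Theta(\ts)|^2\big) \]
in the lexicographic order.

By Lemma \ref{lem:relation}, some triple $(\ta,\tb,r)$ in the relation for $\ts$ satisfies
\begin{equation} \label{eq:negative}
[\psi_\ta,\psi_\tb]_r\leq-n^{2\xi(\ts)-o(1)}
\end{equation}
along a further subsequence. By \eqref{eq:bracket} and Lemma \ref{lem:core}, there are $\ts_1\in\Core(\ta)$ and $\ts_2\in\Core(\tb)$ with $\xi(\ts_1)+\xi(\ts_2)\geq2\xi(\ts)$. Both $\ta$ and $\tb$ are narrow, since otherwise the same lemma would give $2\xi^*-1/2\geq2\xi(\ts)$.

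Choose $\alpha\in\ta$ and $\beta\in\tb$ with cores in $\ts_1$ and $\ts_2$. They form a splitting of a member of $\ts\bar\ts$, to which Lemma \ref{lem:fold} applies. The inequality for $\Phi_0$ shows that $\ts_1,\ts_2\in\mathfrak M$, and that this inequality is an equality. The choice of $\ts$ then forces $\ts_1\bar\ts_1$ and $\ts_2\bar\ts_2$ to have the same $\Phi_1$ and $\Phi_2$ as $\ts\bar\ts$. So we are in the equality case of Lemma \ref{lem:fold}.

It follows that $\ta$ and $\tb$ belong to $\mathfrak M$, have the same number of inputs, and have exactly $r$ outputs each. By Lemma \ref{lem:separate}(a) and the choice of $\ts$,
\[ \langle\Theta(\ta),\Theta(\tb)\rangle=\Theta(\ts\bar\ts)=|\Theta(\ts)|^2\geq\max\big(|\Theta(\ta)|^2,|\Theta(\tb)|^2\big). \]
Hence $\Theta(\ta)=\Theta(\tb)$, and so $\ta=\tb$. But then $[\psi_\ta,\psi_\tb]_r=\|\psi_\ta\|^2\geq0$, which contradicts \eqref{eq:negative}.
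\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th:positive}]
By \eqref{eq:leibniz}, \eqref{eq:replace} and Lemma \ref{lem:rank},
\[ \cL(T_1F)=\sum\wt(\alpha)\wt(\beta)\,[\psi_\alpha,\psi_\beta]_\pi+o(1), \]
where $\alpha,\beta$ run over the admissible shapes with at most $B$ legs, and $\pi$ over the matchings for which $\alpha\cup_\pi\beta$ is admissible. Regard each nonempty shape as a single piece, and number the outputs as in the proof of Lemma \ref{lem:relation}. The admissibility of $\alpha\cup_\pi\beta$ depends only on $r$ and on the templates $\ta,\tb$ of the two sides. So the sum is a fixed finite linear combination of brackets $[\psi_\ta,\psi_\tb]_r$.

By Proposition \ref{prop:key}, the brackets in which $\ta$ or $\tb$ is not narrow are $\lessapprox n^{-1/2}$ in absolute value. When both are narrow, every $\pi$ occurs, by Lemma \ref{lem:glue}. Therefore \eqref{eq:bracket} gives
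\[ \cL(T_1F)=\Big\|\sum_{\alpha\text{ narrow}}\wt(\alpha)\sum_I\partial_I^*(\psi_\alpha)_I\Big\|^2+o(1), \]
where $\alpha$ is still admissible with at most $B$ legs.
\end{proof}

\section{Mean width of semidefinite relaxations of separability} \label{sec:width}

\subsection{Preliminaries on convex geometry}
Let $\cK$ be a semidefinite relaxation of separability. Define its polar and its gauge by
\[ \cK^\circ=\{W\in\mathcal H(d^2):\tr W=0,\ \tr(W\sigma)\leq1\text{ for all }\sigma\in\cK\},\qquad g(M)=\max_{W\in\cK^\circ}\tr(WM). \]
The function $g$ is nonnegative and sublinear, and it is unchanged by adding a multiple of $\Id$ to $M$. A state $\rho$ with $g(\rho)<1$ belongs to $\cK$. The set $\mathcal S$ contains the ball of radius $1/d^2$ around $\Id/d^2$ in the hyperplane of trace one \cite{GB}. Hence $|W|\leq d^2$ on $\cK^\circ$, and $g$ is $d^2$-Lipschitz. Let $\bar g$ be the mean of $g$ under the standard Gaussian measure on $\mathcal H(d^2)$, that is, under the GUE.

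\begin{proposition} \label{prop:gauge}
If $\cK$ has size at most $d^a$ and $d\geq d_0(a)$, then $\bar g\leq C\sqrt a\,d^3$.
\end{proposition}

The functional $\cL$ contains diagrams with four legs and more than one vertex. We will control them with the following standard decoupling inequality.

\begin{lemma} \label{lem:decouple}
If $Z$ takes values in $\mathcal H(d^2)$ and lies in the $v$th chaos of a standard Gaussian vector $Y$, with $v\geq1$, then $\E g(Z)\leq2^{v/2}\,\bar g\,\E\|\nabla Z\|_\infty$.
\end{lemma}

\begin{proof}
Write $Y=(Y_1+Y_2)/\sqrt2$ with $Y_1,Y_2$ independent and standard. Then $\E[\nabla Z(Y_1)Y_2\,|\,Y]=v2^{-v/2}Z(Y)$, so $\E g(Z)\leq2^{v/2}\E g(\nabla Z(Y_1)Y_2)$. Given $Y_1$, the vector $\nabla Z(Y_1)Y_2$ is a centered Gaussian with covariance at most $\|\nabla Z(Y_1)\|_\infty^2\Id$. Add an independent Gaussian to reach this covariance, and apply Jensen's inequality again.
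\end{proof}

\subsection{An operator-norm estimate}
For $1\leq v\leq v_0$, let $Z_v(G)\in(\R^n)^{\otimes4}$ be the element of the $v$th chaos defined by
\begin{equation} \label{eq:Z}
\E\langle Z_v,\phi\rangle=\frac{n}{24\,v!}\sum_\Gamma\E D_\Gamma\phi\qquad\text{for all polynomials }\phi(G)\in(\R^n)^{\otimes4}.
\end{equation}
Here $\Gamma$ runs over the admissible diagrams on $[v]$ with four numbered legs. By Gaussian integration by parts, $Z_v$ is $n^{1-v}/(24\,v!)$ times the sum of the Wick-ordered contractions of $G^{\otimes v}$ along these diagrams. In particular, $Z_1$ is the symmetrization of $G$.

\begin{lemma} \label{lem:jacobian}
For large $n$ and $1\leq v\leq v_0$, we have $\E\|\nabla Z_v\|_\infty\leq C^v$.
\end{lemma}

\begin{proof}
The matrix $X=\nabla Z_v$ is a sum over diagrams $\Gamma$ with one vertex $u$ removed. Let $\phi,\phi'$ be polynomials in $G$ of degree at most $p$ with values in $(\R^n)^{\otimes4}$. Integration by parts and the Leibniz rule give
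\[ \E\langle\phi',X\phi\rangle=\frac1{24\,v!}\sum_{\Gamma,u}\ \sum_{S\ni u}\E\langle D_\alpha\phi',D_\beta\phi\rangle. \]
Here $\alpha$ is the shape on $S^c$ whose inputs are the legs of $\Gamma$ lying there, and $\beta$ is the shape on $S\setminus\{u\}$ whose inputs are the ports joined to $u$. Counting the untouched indices, both $D_\alpha\phi'$ and $D_\beta\phi$ have $b=b(S)\geq4$ indices, and these are paired according to $\Gamma$. Thus both shapes have $b-4$ more outputs than inputs.

Removing from $S$ a component of $\beta$ without input lowers $b(S)$ by at least $4$. So does adding to $S$ a component of $\alpha$ without input. Since $b(S)$ stays at least $4$, each of the two shapes has at most $(b-4)/4$ such components.

By Lemma \ref{lem:count}, there are at most $v!\,C^v$ triples $(\Gamma,u,S)$. Up to relabelling the vertices, a triple is determined by $\alpha$ and $\beta$, by the indices on which they act, and by one of $b!\leq24(4v)^{b-4}$ pairings. The Cauchy--Schwarz inequality and Proposition \ref{prop:bessel} therefore give
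\[ \big|\E\langle\phi',X\phi\rangle\big|\leq C^v\sum_{b\geq4}\big(4v\sqrt p/n\big)^{(b-4)/2}\|\phi\|\|\phi'\|\leq C^v\|\phi\|\|\phi'\|. \]
Hence $X$ and $X^T$ multiply the $L^2$ norm of a polynomial of degree at most $p-v$ by at most $C^v$. Apply them alternately, $q=\lceil\ln n\rceil$ times in all, to the constant basis vectors. Since $qv\leq p$, this gives $\E\tr[(X^TX)^q]\leq n^4C^{2qv}$, and the claim follows by taking $2q$th roots.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition \ref{prop:gauge}]
It suffices to consider an arbitrary sequence of relaxations of size at most $d^a$, with $d\to\infty$. Let $n=4d$. Write $x=(x^1,\dots,x^4)$ with $x^j\in\R^d$, and set
\[ y=\frac{x^1+ix^2}{\sqrt2},\qquad z=\frac{x^3+ix^4}{\sqrt2},\qquad\Pi(x)=yy^\dagger\otimes zz^\dagger. \]
Then $\Pi(x)$ is a nonnegative multiple of a separable state, and $\E\Pi=\Id$. Let $J:(\R^n)^{\otimes4}\to\mathcal H(d^2)$ be the linear map, invariant under permutations of the four factors, such that $J(x^{\otimes4})=\sqrt{24}\,\Pi(x)$. The linear forms $y_j,\bar y_j,z_j,\bar z_j$ are orthonormal, and the entries of $\Pi$ are distinct products of four distinct such forms. Hence $JJ^*=\Id$, and $JG$ is a GUE matrix.

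Choose a measurable function $W(G)\in\cK^\circ$, taking finitely many values, with $\E\tr(W\,JG)\geq\bar g/2$. Put
\[ F(G,x)=d^{-2}\tr\big[(\Id-W(G))\,\Pi(x)\big]. \]
Then $\E F=1$. Replace $x$ by the nearest point of a sufficiently fine finite net of the ball of radius $n$. This changes $F$ by at most $e^{-\sqrt n}$ in $L^2$. The new function is given by a finite matrix as in Lemma \ref{lem:factor}, with entries at most $2n^4$. As $d^a+1\leq n^a$, we conclude that $F$ is a slack function.

Only the empty diagram and the diagrams with four legs contribute to $\cL(T_1F)$, and $\nabla_x^4F=-\sqrt{24}\,d^{-2}J^*W$. So Theorem \ref{th:positive} and \eqref{eq:Z} give
\[ \frac{\sqrt{24}\,e^{-4}}{nd^2}\sum_{v=1}^{v_0}(\e/e)^v\,\E\tr(W\,JZ_v)\leq1+o(1). \]
The expectation for $v=1$ is at least $\bar g/2$. For $v\geq2$, Lemmas \ref{lem:decouple} and \ref{lem:jacobian} show that it is at least $-\E g(-JZ_v)\geq-C^v\bar g$. Since $\e\leq\e_0$ is small, the sum is at least $\e\bar g/(4e)$. Hence $\bar g\leq Cnd^2/\e\leq C\sqrt a\,d^3$.
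\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Let $\theta$ be uniform on the unit sphere of traceless Hermitian matrices, and let $m=d^4-1$. A standard Gaussian vector in this space has mean norm at least $d^2/2$, so $\E g(\theta)\leq2\bar g/d^2$. Polar integration and Jensen's inequality give
\[ \vrad(\cK)=\big(\E g(\theta)^{-m}\big)^{1/m}\geq\frac1{\E g(\theta)}\geq\frac{c}{d\sqrt a}. \]
Finally, $w(\cK)\geq\vrad(\cK)$ by Urysohn's inequality.
\end{proof}

\section{Random-induced states} \label{sec:random}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let $s\geq d^2$. A state $\rho\sim\mu_{d^2,s}$ can be written as $XX^\dagger/\tr(XX^\dagger)$, where $X$ is a $d^2\times s$ matrix with independent standard complex Gaussian entries. Standard Gaussian estimates give $\E\|X\|_\infty\leq C\sqrt s$, and show that
\[ \|X\|_\infty\leq4\sqrt s\quad\text{and}\quad\tr(XX^\dagger)>d^2s/2 \]
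with probability at least $1-2e^{-cs}$.

The matrix $XX^\dagger-s\,\Id$ lies in the second chaos, and its differential has norm at most $2\|X\|_\infty$. By Lemma \ref{lem:decouple} and Proposition \ref{prop:gauge},
\[ \E g(XX^\dagger)\leq C\sqrt{as}\,d^3. \]
This is at most $d^2s/100$ once $s\geq C'ad^2$ for a large enough universal $C'$.

On the set $\{\|X\|_\infty\leq4\sqrt s\}$, the function $X\mapsto g(XX^\dagger)$ is $8d^2\sqrt s$-Lipschitz. Extend it to the whole space with the same Lipschitz constant. By Markov's inequality, the extension has median at most $d^2s/4$. By Gaussian concentration, it is at most $d^2s/2$ outside an event of probability $e^{-cs}$. After decreasing $c$, we obtain $g(\rho)<1$, and hence $\rho\in\cK$, with probability at least $1-e^{-cs}$.
\end{proof}

\section{Discussion and miscellaneous questions} \label{sec:discussion}

\subsection{How much do further constraints on the extension help?}
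One can strengthen $k$-extendibility by asking the extension to be supported on the symmetric subspace, by imposing the PPT condition across all cuts \cite{DPS}, and by extending both subsystems to $k$ copies. For fixed $k$ and large $d$, each of the resulting sets lies between $\mathcal S$ and $\cE_k$, and has size at most $d^{2k+1}$. By Theorems \ref{th:lancien} and \ref{th:main}, for fixed $k\geq2$ and large $d$, all of them have mean width and volume radius between $c/(d\sqrt k)$ and $C/(d\sqrt k)$. They detect random-induced states for some $s\geq ckd^2$, and fail for all $s\geq Ckd^2$. On average, these refinements thus gain at most a universal constant factor. For $\cE_k$ itself, this removes the factor $\log^2d$ from \cite[Section 9.2]{Lancien}.

\subsection{What about other optimization problems?}
Theorem \ref{th:positive} makes no reference to quantum states. It applies equally to certifying an upper bound on a Gaussian quartic form on the unit sphere, whose true maximum has order $\sqrt n$.

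\begin{proposition}
Fix $a\geq1$ and let $n\geq n_0(a)$. Suppose that $\cK$ lies in the unit ball of $(\R^n)^{\otimes4}$, contains $x^{\otimes4}$ for every unit vector $x$, and has a semidefinite representation of size at most $n^a$. Then $\E\sup_{Y\in\cK}\langle G,Y\rangle\geq cn/\sqrt a$.
\end{proposition}

\begin{proof}
Let $\lambda=\sqrt n+\E\sup_{Y\in\cK}\langle G,Y\rangle$ and $F=(\lambda|x|^4-\langle G,x^{\otimes4}\rangle)/(\lambda(n^2+2n))$. The set where $\sup_{Y\in\cK}\langle G,Y\rangle\leq\lambda$ and $|G|\leq n^3$ has probability at least $1-2e^{-n/2}$. Discretize this set and the ball $|x|\leq n$ as before. Lemma \ref{lem:factor} then shows that $F$ is a slack function, with $a+1$ in place of $a$. Theorem \ref{th:positive} gives
\[ 1-\frac{24\,e^{-5}\e\binom{n+3}4}{\lambda n(n^2+2n)}\geq-o(1), \]
so that $\lambda\geq cn/\sqrt a$.
\end{proof}

\subsection{What about superpolynomial sizes and exact constants?}
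Our results concern fixed $a$, and the subsequence argument in Proposition \ref{prop:key} gives no explicit value for $d_0(a)$. We do not know whether Theorem \ref{th:main} remains true when $a$ grows like a small power of $d$. Nor do we know whether the smallest possible value of $d\sqrt a\,w(\cK)$ converges as $d\to\infty$ and then $a\to\infty$, or whether a known hierarchy would attain the limit.

\appendix

\section{Counting admissible diagrams} \label{app:count}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $v\geq1$. Splitting the vertex set repeatedly gives a binary tree whose leaves are the vertices and whose nodes are sets with at most $b$ legs. We collapse this tree into blocks. Give each vertex mass $1$ and each block mass $b/2$. While the total mass is at least $b$, take a lowest node of mass at least $b$ and replace its subtree by a new block. Finally, collapse the root.

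Each collapsed node has mass less than $2b$. Each step but the last lowers the total mass by at least $b/2$, so there are $t\leq2v/b+1$ steps. Step $j$ gathers $v_j<2b$ vertices and some earlier blocks, which together have at most $8b$ legs, and it joins some of these legs by edges.

For given $t$, the diagram is determined by the following data.
\begin{itemize}
\item The plane tree of blocks and the numbers $v_j$. There are at most $(8b)^t$ choices.
\item The vertices gathered at each step. There are $v!/\prod_jv_j!\leq v!\,e^{bt}b^{-v}$ choices.
\item The legs used at each step. There are at most $2^{8bt}$ choices.
\item The pairings of these legs. There are at most $(8b)^{2v}$ choices, since the diagram has at most $2v$ edges.
\end{itemize}
Multiplying and summing over $t$ gives at most $v!\,C^{2v+b}(64b)^v$ diagrams.
\end{proof}

\section{Proof of the folding lemma} \label{app:fold}

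\begin{proof}[Proof of Lemma \ref{lem:fold}]
Let $A,L,R$ be the vertex sets of $\alpha,\alpha^\circ,\beta^\circ$. For a vertex set $Z$, let $\ell(Z)$ and $r(Z)$ be the numbers of left and right legs of $\Gamma$ lying on $Z$. The cut function
\[ f(Z)=e(Z,Z^c)+r(Z)+\ell(Z^c) \]
is submodular. For $S\subset A$ we have $f(A\setminus S)-f(A)=b(S)-2\out(S)\geq0$. The same formula holds for $f(A\cup S)-f(A)$ when $S\subset A^c$, with the outputs of $\beta$. By submodularity, $A$ minimizes $f$. The minimizers form a lattice, and by the definition of cores, its smallest element is $L$ and its largest element is $R^c$. For $Z\subset L^c$,
\begin{equation} \label{eq:cut}
f(L\cup Z)-f(L)=b(Z)-2e(Z,L)-2\ell(Z).
\end{equation}

\emph{The coordinate $\Phi_0$.} For a piece $S$, put $S^-=S\setminus L$. By \eqref{eq:cut},
\begin{equation} \label{eq:piece}
b(S)-b(S\cap L)=\big[f(L\cup S)-f(L)\big]+2\ell(S^-)+2e(S^-,L\setminus S).
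\end{equation}
Thus $b(S\cap L)\leq b(S)$. If $S$ meets $R$, then $L\cup S$ is not a minimizer, and by parity $b(S\cap L)\leq b(S)-2$. The same holds with $L$ and $R$ exchanged. The pieces of $\Gamma_1$ are two copies of each nonempty set $S\cap L$, and similarly for $\Gamma_2$. Hence $\Phi_0(\Gamma_1)+\Phi_0(\Gamma_2)\leq2\Phi_0(\Gamma)$. Equality means that every piece meets exactly one of $L,R$, in a set with as many legs as the piece itself. We assume this from now on, and speak of left and right pieces.

\emph{The coordinate $\Phi_1$.} We have $\Phi_1(\Gamma_1)+\Phi_1(\Gamma_2)=2\ell(L)+2r(R)\leq2\Phi_1(\Gamma)$. Equality means that all left legs lie on $L$ and all right legs lie on $R$. We assume this as well. Then $\pi$ matches all outputs, and the outputs of $\alpha^\circ$ are exactly the ends in $L$ of the edges leaving $L$.

\emph{The coordinate $\Phi_2$.} Let $S$ be a left piece. By \eqref{eq:piece}, $f(L\cup S)=f(L)$ and $e(S^-,L\setminus S)=0$. If $S'$ is another left piece, then \eqref{eq:cut} gives
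\[ 0\leq f(L\cup S\cup S')-f(L)=-2e(S^-,S'^-). \]
So every edge between distinct left pieces has both ends in $L$. Also, $S^-$ carries no leg of $\Gamma$, and $b(S^-)=2e(S^-,L)\leq2B$. Consequently, exactly half of the legs of $S^-$ are joined to right pieces.

Count each bond once and each loose bond twice, and compare the bonds starting from $S$ in $\Gamma$ with those starting from $S\cap L$ in $\Gamma_1$. The bonds to other left pieces consist of the same edges in both diagrams. If such a bond is loose in $\Gamma_1$, the same set $Z$ shows that it is loose in $\Gamma$. The only other possible bond from $S\cap L$ goes to its mirror copy. It is not loose, because $\alpha^\circ$ is strictly narrow. If it exists, some edge leads from $S\cap L$ to a right piece or to $S^-$, and in both cases $S$ has a bond to a right piece. So the count for $S\cap L$ is at most the count for $S$.

Suppose that $S^-\neq\emptyset$. Then either $S$ has bonds to at least two right pieces, or it has exactly one such bond and $Z=S^-$ shows that this bond is loose. In both cases the count drops strictly.

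The same reasoning applies to right pieces. Summing over all pieces gives $\Phi_2(\Gamma_1)+\Phi_2(\Gamma_2)\leq2\Phi_2(\Gamma)$. In case of equality, every piece is contained in $L$ or in $R$. Then $L=A$ and $R=A^c$, which completes the proof.
\end{proof}

\section{Separating templates by an edge-colouring model} \label{app:separate}

We use a generic edge-colouring model. The reflection positivity of such models is classical; see \cite{Szegedy}.

\begin{proof}[Proof of Lemma \ref{lem:separate}]
For each type $\tau$ with $b$ legs and each $(c_1,\dots,c_b)\in[q]^b$, introduce a variable $\theta_\tau(c_1,\dots,c_b)$. Consider a piece whose legs are coloured by elements of $[q]$. Each numbering of its legs determines a type and a sequence of colours, and hence a variable. The value of the coloured piece is the sum of these variables over all numberings.

Given a partitioned shape, colour the legs of its pieces so that the inputs have colour $1$ and the two ends of each edge between pieces have the same colour. Sum the product of the values of the pieces over all such colourings with prescribed output colours. This defines a tensor $\Theta$, whose entries are polynomials with nonnegative coefficients. It depends only on the template, and it satisfies (a).

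Suppose that $\ta,\tb\in\mathfrak M$ both have $l$ inputs and $m$ outputs, and that $\Theta(\ta)=\Theta(\tb)$ as tensors of polynomials. Take $\alpha\in\ta$ and $\beta\in\tb$. For $q$ large, we can give pairwise distinct colours, different from $1$, to the outputs of $\alpha$ and to its edges between pieces. Numbering the legs of each piece produces a monomial of the corresponding entry of $\Theta(\ta)$. This monomial must occur in the same entry of $\Theta(\tb)$. So there are a colouring of $\beta$, a bijection between the pieces, and numberings of their legs, under which all types and colours agree.

Each output colour occurs exactly once, so the numbered outputs correspond. Each edge colour occurs exactly twice, on ports of $\beta$ which can be neither inputs nor outputs, so these two ports are joined in $\beta$. The remaining $l$ legs of pieces have colour $1$, and they must be the $l$ inputs of $\beta$. Hence $\alpha$ and $\beta$ are similar, that is, $\ta=\tb$. Since $\mathfrak M$ is finite, generic real values of the variables satisfy (b).
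\end{proof}

\end{document}
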